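# Inapproximability of Sparse Learning: Feature Selection and Constant-Depth Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that depends on $k$ out of $d$ features can be fit by exhaustive search in time about $d^k$. Practical methods avoid the search by returning a larger model. However, existing lower bounds say little about how much larger the model must be when $k$ is small. This paper shows, in two settings, that no increase subpolynomial in $d$ suffices unless W[1] has randomized fixed-parameter algorithms. First, for noiseless $k$-sparse linear regression and any computable $\varepsilon(k)\to0$, no algorithm running in time $f(k)\,\mathrm{poly}(d)$ can select $g(k)\,d^{\varepsilon(k)}$ features that explain even a $d^{-\log d}$ fraction of the response. The result extends to generalized linear models with a known Gaussian design. Second, the same gap holds for sparse parities and for the minimum distance of binary codes. As a consequence, decision trees and DNF formulas cannot be learned in polynomial time, even weakly, by circuits of any constant depth. Both results come from one elementary construction, a randomly punctured tensor product, which turns an additive gap of one into a gap polynomial in $d$.

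## 1 Introduction

This paper asks how much an efficient learner gains from being allowed more features than it needs. In sparse linear regression, the learner receives a design matrix $X\in\mathbb R^{m\times d}$ and a nonzero response $y=Xw^*$, where $w^*$ has at most $k$ nonzero entries. The learner selects a set $T$ of columns and is evaluated by the fraction of the response that they explain:
$$R^2(T):=\|P_Ty\|_2^2\,/\,\|y\|_2^2,$$
where $P_T$ projects onto the span of those columns. Exhaustive search attains $R^2(T)=1$ with $|T|\le k$ after about $d^k$ least-squares fits. One would prefer a *fixed-parameter tractable* (FPT) running time, meaning $f(k)\,\mathrm{poly}(d)$, and would accept a larger $T$ in exchange.

Greedy methods make such an exchange, but the size of their output depends on the conditioning of $X$ [25]. Lin, Mirrokni and Woodruff [23] give evidence that polynomial-time algorithms cannot avoid this dependence. For an arbitrary design, one can split the columns into $t$ groups and try every choice of $k$ groups. With $t=d^{1/k}$, this takes polynomial time and returns about $k\,d^{1-1/k}$ features. The range between $k$ and $k\,d^{1-1/k}$ matters statistically, since selecting $K$ features costs on the order of $K\log d$ samples.

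*Known lower bounds leave this range open for two reasons: (i) those that allow many extra features need a large $k$, and (ii) those that hold for small $k$ allow few extra features.*

First, Foster, Karloff and Thaler [14] rule out $k\cdot2^{\log^{1-\delta}d}$ features in polynomial time. In their instances $k$ grows with $d$, so the result does not address FPT algorithms.

Second, the fine-grained bounds of Har-Peled, Indyk and Mahabadi [16] and of Gupte and Vaikuntanathan [15] concern algorithms that return exactly $k$ features. More is known over $\mathbb F_2$, where the problem is to fit a sparse parity. Bhattacharyya et al. [4] rule out $Ck$ features for every constant $C$, and later work sharpens the running-time bounds [21, 24]. To our knowledge, it has been open over both fields whether an FPT algorithm can return $g(k)$ features for *some* function $g$; see [13] for a survey of such questions. Koch, Strassle and Tan [20] show that fast proper learning of decision trees would give an $O(\log d)$-approximation for the binary problem, a factor beyond the known lower bounds.

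We resolve the question with a construction that we call the *punctured product* (Section 3). It takes a matrix in which it is hard to tell whether some $s$ columns are linearly dependent. It returns a matrix with $d$ columns whose smallest dependent set has size either $\mathrm{poly}(s)$ or $d^{\Omega(1/s^2)}$. The construction needs no PCP theorem.

For regression, this rules out $g(k)\,d^{\varepsilon(k)}$ features whenever $\varepsilon(k)\to0$, and in particular $g(k)\,\mathrm{polylog}(d)$ features (Section 4). Table 1 compares the bounds.

| Result | Field | Features | Time ruled out | Assumption |
|---|---|---|---|---|
| [14], large $k$ | $\mathbb R$ | $k\,2^{\log^{1-\delta}d}$ | $\mathrm{poly}(d)$ | NP not in randomized quasi-polynomial time |
| [15] | $\mathbb R$ | $k$ | $d^{k-\delta}$ | weighted $k$-clique |
| [4] | $\mathbb F_2$ | $Ck$ | $f(k)\,\mathrm{poly}(d)$ | W[1] |
| [24] | $\mathbb F_2$ | $Ck$ | $f(k)\,d^{o(k)}$ | Gap-ETH |
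| Theorems 3(a), 4 | $\mathbb R$, $\mathbb F_2$ | $g(k)\,d^{\varepsilon(k)}$ | $f(k)\,\mathrm{poly}(d)$ | W[1] |
| Theorem 3(b) | $\mathbb R$ | $d^{1/(7k^{2/3})}$ | $d^{ck^{1/3}}$ | ETH |

**Table 1.** Lower bounds for selecting features when $k$ features suffice. Our results use the randomized forms of the assumptions.

Over $\mathbb F_2$, the gap is large enough to constrain hypotheses that read *all* the features. In Section 5 we show that DNF formulas and decision trees are not learnable in polynomial time by constant-depth circuits.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$, and $\log$ is to base 2. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a matrix $A$ over a field, $\mathrm{spark}(A)$ is the smallest number of linearly dependent columns, or $\infty$ if the columns are independent. Over $\mathbb F_2$, it is the minimum distance of the code $\ker A$. Throughout, $f$, $g$ and $\varepsilon$ are computable rational-valued functions, and $\varepsilon(k)\to0$. "For large $n$" means for all $n$ above a computable function of the parameter $s$.

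**Complexity assumptions.** Algorithms may be randomized with bounded error. We use two standard worst-case assumptions.

**Assumption 1** (W[1]). $k$-Clique has no randomized FPT algorithm.

**Assumption 2** (ETH). For some $c>0$, 3-SAT on $N$ variables has no randomized $O(2^{cN})$-time algorithm.

**Source problems.** In *$s$-SUM*, we are given $n$ distinct integers $a_1,\dots,a_n$ of absolute value at most $n^{s^2}$ and must decide whether $s$ of them sum to zero. Appendix H relates this normalization to the usual ones. In *Even Set*, we are given $s$ and a matrix $A$ over $\mathbb F_2$ with $n$ columns, and must decide whether $\mathrm{spark}(A)\le s$.

**Fact 1** [1, 9, 26]. Under Assumption 1, $s$-SUM has no $f(s)\,\mathrm{poly}(n)$-time algorithm. Under Assumption 2, there is $c>0$ such that, for every sufficiently large fixed $s$, it has no $O(n^{cs})$-time algorithm.

**Fact 2** [4, 21]. Under Assumption 1, Even Set has no $f(s)\,\mathrm{poly}(n)$-time algorithm. Under Assumption 2, there is $c>0$ such that it has no $f(s)\,n^{o(s^c)}$-time algorithm.

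**Bounded independence.** Circuits have NOT gates and unbounded fan-in AND and OR gates. A distribution on $\{0,1\}^d$ is $r$-wise independent if every $r$ coordinates are jointly uniform.

**Fact 3** (Braverman [6]). There is a constant $C_0$ such that the following holds for $0<\eta\le1/4$. If $r\ge(\log(S/\eta))^{C_0\Delta^2}$, then every circuit of size $S$ and depth $\Delta$ has the same acceptance probability, up to $\eta$, under any $r$-wise independent distribution as under the uniform one.

## 3 Gap Amplification with Punctured Products

Fix $s\ge2$ and define
$$h:=6(s+1)^2,\qquad D:=\Big\lfloor\tfrac12\,n^{1/(10s^2)}\Big\rfloor. \tag{1}$$
The construction combines the hard instance $A$ with an auxiliary matrix $G$ of our choosing. Its unknown is an $n\times n$ array $w$, which we view as weights on the edges of a bipartite graph. We write $w_{u\cdot}$ for the vector of weights at the left vertex $u$, and $w_{\cdot v}$ for the vector at the right vertex $v$.

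> **Algorithm 1** Punctured product
>
> 1. **Input:** $s\ge2$, and matrices $A,G$ over the same field with $n$ columns each.
> 2. Let $\rho$ be the power of two with $\frac12n^{-3/(3s+1)}<\rho\le n^{-3/(3s+1)}$.
> 3. Form $E\subseteq[n]\times[n]$ by keeping each pair independently with probability $\rho$.
> 4. **Output** the coefficient matrix $H$, with $d=n^2$ columns, of the system
> $$Aw_{\cdot v}=0\ \ (v\in[n]),\qquad Gw_{u\cdot}=0\ \ (u\in[n]),\qquad w_{uv}=0\ \ ((u,v)\notin E).$$

At this density, $s$ left vertices have many common neighbors, yet no small subgraph is much denser than the bicliques that they form. The following lemma makes this precise. Proofs appear in the supplementary material.

**Lemma 1.** Fix $U\subseteq[n]$ with $|U|\le s$. For large $n$, with probability at least $0.99$:

- **(P1)** At least $n^{1/(4s)}$ right vertices $v$ satisfy $U\times\{v\}\subseteq E$.
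- **(P2)** If $F\subseteq E$ has at most $D$ edges and touches $a$ left and $b$ right vertices, then $|F|\le(s+\frac23)(a+b)$.

Suppose $A$ has a dependency $\lambda$ supported on $U$. We can multiply it by a dependency $\mu$ of $G$ supported on the common neighbors of $U$, and $\lambda\mu^\top$ is then a sparse solution.

Suppose instead that $\mathrm{spark}(A)>s$ and $\mathrm{spark}(G)\ge h$. The support of any nonzero solution then has right degrees at least $s+1$ and left degrees at least $h$. Property (P2) forbids a small subgraph of this kind, because
$$\Big(s+\tfrac23\Big)\Big(\frac1h+\frac1{s+1}\Big)\le1-\frac1{6(s+1)}. \tag{2}$$

**Theorem 1** (Gap amplification). Suppose that $\mathrm{spark}(G)\ge h$, and that every set of at least $n^{1/(4s)}$ columns of $G$ contains a dependent set of size at most $r$. For large $n$ and any $A$, with probability at least $0.99$:

- **(a)** if $\mathrm{spark}(A)\le s$, then $\mathrm{spark}(H)\le sr$;
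- **(b)** if $\mathrm{spark}(A)>s$, then $\mathrm{spark}(H)>D$.

For regression we must also exclude *approximate* dependencies. Applying the same count to the level sets of $w$ gives the next lemma.

**Lemma 2.** Let $A,G$ be integer matrices with entries of absolute value at most $M$. Suppose that $\mathrm{spark}(A)>s$ and $\mathrm{spark}(G)\ge h$ over $\mathbb R$, and that $E$ satisfies (P2). Define $\theta:=2nM(hM)^h$ and $J:=6(s+1)\lceil\log n\rceil$. Then every $D$-sparse $w$ satisfies
$$\|Hw\|_\infty\ge\theta^{-J}\|w\|_\infty .$$

**Discussion.** Lin [22] introduced bipartite graphs that separate $s$-sets from $(s+1)$-sets by their numbers of common neighbors. Bhattacharyya et al. [4] place Vandermonde constraints on both sides of Lin's hard instances, so that every dependent set is a subgraph with large degrees. We use both ideas. Their analysis excludes a single biclique, which forces a support of size only polynomial in the parameter. We use the hard instance itself as a local constraint and exclude all dense subgraphs up to a size polynomial in $n$. Deducing distance from the sparsity of small subgraphs is the classical argument for codes on graphs [27, 28]. Note that puncturing is essential, since the spark of an ordinary tensor product is just the product of the two sparks.

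## 4 Hardness of Feature Selection

To apply the construction over $\mathbb R$, we encode $s$-SUM by the curve $a\mapsto(1,a,\dots,a^{s-2},a^s)$, following Erickson [12]. Any $s$ distinct points on this curve are linearly dependent exactly when their parameters sum to zero. We take $G$ to be a Vandermonde matrix, give the rows of $H$ a large weight, and add one row that carries the response.

**Theorem 2.** There is a randomized $\mathrm{poly}(n,s)$-time reduction that maps an instance of $s$-SUM to a matrix $X\in\mathbb Z^{m\times d}$ and the response $y=e_1$. For large $n$, we have $d=n^2$, $m\le2d$, and entries of $O(s^6\log^2d)$ bits. Moreover, with probability at least $0.99$:

- **(a)** if the instance has a solution, then $y=Xw^*$ for some $6s(s+1)^2$-sparse $w^*$;
- **(b)** otherwise, $R^2(T)\le d^{-2\log d}$ for every $T$ with $|T|\le\frac12d^{1/(20s^2)}$.

We state the consequence for a very weak notion of success.

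**Definition 1.** An algorithm is a *$K$-selector* if, given $k$ and integer data $(X,y)$ with $0\ne y=Xw^*$ for some $k$-sparse $w^*$, it returns with probability at least $2/3$ a set $T$ with $|T|\le K$ and $R^2(T)\ge d^{-\log d}$.

**Theorem 3** (Feature selection).

- **(a)** Under Assumption 1, for any $f$, $g$ and $\varepsilon(k)\to0$, no $g(k)\,d^{\varepsilon(k)}$-selector runs in time $f(k)\,\mathrm{poly}(d)$.
- **(b)** Under Assumption 2, there is $c>0$ such that, for every sufficiently large fixed $k$, no $d^{1/(7k^{2/3})}$-selector runs in time $O(d^{ck^{1/3}})$.

Both statements hold even if $X$ has at most $2d$ rows and entries of $O(k^2\log^2d)$ bits.

**Generalized linear models.** The difficulty persists with a random design and any polynomial number of samples. Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known, and let $x^\top w^*$ have unit variance for a $k$-sparse $w^*$. The label is drawn from a fixed law given $x^\top w^*$, such as a linear model with Gaussian noise, a logistic or probit model, or a noiseless halfspace. Samples are given to polynomially many bits, and we assume that the label law can be simulated to that precision in polynomial time.

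**Corollary 1.** Fix such a label law and a loss with values in $[0,1]$. Under Assumption 1, no FPT learner can guarantee, with probability $2/3$, a predictor that reads at most $g(k)\,d^{\varepsilon(k)}$ features and improves on the risk of the best constant prediction by $1/(f(k)\,\mathrm{poly}(d))$. The predictor may be any function of the features that it reads.

**Discussion.** Our instances are ill-conditioned, and this is unavoidable. If $\sum_j|w_j^*|\,\|X_{\cdot j}\|_2\le L\|y\|_2$, then some single column already has $R^2\ge1/L^2$. Note also that the results of this section restrict the number of features used. They do not apply to dense predictors, which are allowed in the improper setting of Kelner et al. [19].

## 5 Hardness of Learning with Constant-Depth Hypotheses

Over $\mathbb F_2$, we let $A$ be an instance of Even Set and let $G$ be a BCH-type parity-check matrix.

**Theorem 4** (Codes and parities). Under Assumption 1, for any $f$, $g$ and $\varepsilon(k)\to0$, no $f(k)\,\mathrm{poly}(d)$-time algorithm performs either of the following tasks on binary matrices $H$ with $d$ columns:

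- **(a)** distinguish $\mathrm{spark}(H)\le k$ from $\mathrm{spark}(H)>g(k)\,d^{\varepsilon(k)}$;
- **(b)** given a sum of at most $k$ columns, write it as a sum of at most $g(k)\,d^{\varepsilon(k)}$ columns.

Now draw $x$ uniformly from the row space of $H$. If $\mathrm{spark}(H)\le k$, then some coordinate of $x$ is a parity of fewer than $k$ others. If $\mathrm{spark}(H)>D$, then $x$ is $D$-wise independent. Since $D$ exceeds every power of $\log d$, Fact 3 shows that no constant-depth circuit of polynomial size predicts one coordinate from the rest.

**Theorem 5** (Constant-depth hypotheses). Fix constants $\Delta,C$ and a function $f$, and let $t=f(k)\,d^C$. Under Assumption 1, no learner has the following guarantee. For every distribution on $\{0,1\}^d$ and every parity of at most $k$ variables, given random labeled examples, it runs in time $t$ and returns with probability $2/3$ a depth-$\Delta$ circuit of accuracy at least $\frac12+\frac1t$.

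Under Assumption 2, the same holds with $t=f(k)\,d^{k^c}$ for an absolute constant $c>0$.

A parity of $k$ variables has a decision tree with $2^k$ leaves and a DNF formula with $2^{k-1}$ terms. Since $\mathrm{poly}(d,2^k)$ is an FPT running time, the following is immediate.

**Corollary 2.** Under Assumption 1, decision trees and DNF formulas of size $S$ cannot be weakly PAC-learned in time $\mathrm{poly}(d,S)$ by circuits of any constant depth. Under Assumption 2, time $d^{(\log S)^c}$ does not suffice, for some $c>0$.

**Discussion.** Ehrenfeucht and Haussler [10] learn decision trees properly in time $d^{O(\log S)}$. A tree can be written as a depth-two circuit, so Corollary 2 has the right form for trees, apart from the value of $c$.

Earlier worst-case results cover narrower hypothesis classes, such as unions of halfspaces [2], small juntas [5] and decision trees [20]. We are not aware of one that covers all constant-depth circuits. Set cover is known to have no FPT approximation [18], but its greedy algorithm limits the gap to the logarithm of the universe size. Hardness for unrestricted hypotheses is known under average-case assumptions [7, 8], and there are barriers to deriving it from worst-case assumptions [3].

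## 6 Future Work

We have shown that FPT algorithms can neither select $g(k)\,d^{\varepsilon(k)}$ useful features nor learn sparse parities by constant-depth circuits. Three questions remain. First, our exponent $\varepsilon(k)$ may vanish arbitrarily slowly, but it must vanish. We do not know whether $d^{0.01}$ features can be selected in FPT time. Second, the exponent $k^{1/3}$ in Theorem 3(b) falls short of the exponent $k$ of exhaustive search. Third, an explicit graph that satisfies (P2), and (P1) for every $U$, would make Theorem 2 deterministic.

---

# Supplementary Material

In every reduction below, instances with $n$ smaller than the required computable function of $s$ are solved by exhaustive search. A hypothetical algorithm is always stopped at its time bound, so it can safely be run on inputs that violate its promise.

## A Proof of Lemma 1

**Property (P1).** The number $Z$ of common neighbors of $U$ is binomial, with
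$$\mathbb EZ\ge n\rho^s\ge2^{-s}n^{1/(3s+1)}.$$
Since $s\ge2$, we have $3s+1<4s$, so $\mathbb EZ\ge2n^{1/(4s)}$ for large $n$. By Chebyshev's inequality, $\Pr(Z<\mathbb EZ/2)\le4/\mathbb EZ$, which tends to zero.

**Property (P2).** Let $\beta:=s+\frac23$. A set of at most $D$ edges touches at most $2D\le n^{1/(10s^2)}$ vertices. It therefore suffices to show that every set of $q\le n^{1/(10s^2)}$ vertices spans at most $\beta q$ edges.

Such a set contains at most $q^2/4$ left-right pairs. Let $j:=\lfloor\beta q\rfloor+1$. The probability that the set spans at least $j$ edges is at most
$$\Big(\frac{eq^2\rho}{4j}\Big)^j\le(q\rho)^j\le(q\rho)^{\beta q},$$
where we used $j\ge\beta q\ge q$ and $q\rho\le1$. There are at most $(2n)^q$ such sets. Moreover,
$$n\rho^\beta\le n^{-1/(3s+1)}\qquad\text{and}\qquad q^\beta\le n^{1/(6s+2)}.$$
The second inequality holds because $\beta(6s+2)=6s^2+6s+\frac43\le10s^2$ for $s\ge2$. Thus (P2) fails with probability at most
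$$\sum_{1\le q\le2D}\big(2n\rho^\beta q^\beta\big)^q\le\sum_{q\ge1}\big(2n^{-1/(6s+2)}\big)^q,$$
which also tends to zero. ∎

## B Proof of Theorem 1

We first verify (2). We have $(s+\frac23)/h\le\frac1{6(s+1)}$ and $(s+\frac23)/(s+1)=1-\frac1{3(s+1)}$. Adding the two gives the claim.

**(a)** Fix a nonzero $\lambda\in\ker A$ whose support $U$ has size at most $s$, and assume (P1) for $U$. By the hypothesis on $G$, there is a nonzero $r$-sparse $\mu\in\ker G$ supported on common neighbors of $U$. The array $w_{uv}:=\lambda_u\mu_v$ is nonzero, $sr$-sparse and supported on $E$. It satisfies $Aw_{\cdot v}=\mu_vA\lambda=0$ and $Gw_{u\cdot}=\lambda_uG\mu=0$. Hence $Hw=0$.

**(b)** Assume (P2). Suppose that $Hw=0$ and that the support $F$ of $w$ satisfies $1\le|F|\le D$. Then $F\subseteq E$. Let $F$ touch $a$ left and $b$ right vertices.

Each nonzero $w_{u\cdot}$ lies in $\ker G$, so it has at least $h$ nonzero entries. Each nonzero $w_{\cdot v}$ lies in $\ker A$, so it has at least $s+1$. Therefore $a\le|F|/h$ and $b\le|F|/(s+1)$. By (P2) and (2),
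$$|F|\le\Big(s+\tfrac23\Big)(a+b)\le\Big(1-\frac1{6(s+1)}\Big)|F|,$$
a contradiction. ∎

## C Proof of Lemma 2

The idea is that, in an approximate solution, each vertex with a large entry has many entries that are not much smaller. By (P2), the level sets of $w$ must then grow geometrically, and a sparse vector leaves room for only a few such steps.

Let $\Gamma:=(hM)^h$, so that $\theta=2nM\Gamma$. We claim that
$$\|z\|_\infty\le\Gamma\|Gz\|_\infty\ \text{ if $z$ is $(h-1)$-sparse},\qquad\|z\|_\infty\le\Gamma\|Az\|_\infty\ \text{ if $z$ is $s$-sparse}. \tag{3}$$
In either case, the $i\le h$ columns on the support of $z$ are independent. They contain a nonsingular $i\times i$ integer submatrix, whose determinant has absolute value at least 1. Cramer's rule then gives (3) with the factor $i!\,M^{i-1}\le\Gamma$.

Normalize $\|w\|_\infty=1$, and suppose that $\|Hw\|_\infty<\theta^{-J}$. Define
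$$F_j:=\{(u,v):|w_{uv}|\ge\theta^{-j}\}.$$
Fix $0\le j<J$. Since $H$ has a row that reads $w_{uv}$ for each $(u,v)\notin E$, we have $F_j\subseteq E$.

Let $u$ be a left vertex touched by $F_j$. We show that $u$ has degree at least $h$ in $F_{j+1}$. Suppose not, and write $w_{u\cdot}=z+z'$, where $z$ keeps the entries in $F_{j+1}$. Then (3) gives $\|Gz\|_\infty\ge\theta^{-j}/\Gamma$, whereas
$$\|Gz'\|_\infty\le nM\theta^{-j-1}=\frac{\theta^{-j}}{2\Gamma}.$$
Hence $\|Gw_{u\cdot}\|_\infty\ge\theta^{-j}/(2\Gamma)\ge\theta^{-J}$, contrary to our supposition. The same argument with $A$ shows that each right vertex touched by $F_j$ has degree at least $s+1$ in $F_{j+1}$.

Consequently, $F_j$ touches at most $|F_{j+1}|/h$ left vertices and at most $|F_{j+1}|/(s+1)$ right vertices. By (P2) and (2),
$$|F_j|\le\Big(1-\frac1{6(s+1)}\Big)|F_{j+1}|.$$
Iterating over $j=0,\dots,J-1$ gives $1\le|F_0|\le e^{-\lceil\log n\rceil}D<1$, a contradiction. ∎

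## D Proof of Theorem 2

**An identity.** For distinct reals $x_1,\dots,x_p$, let $\omega_i:=\prod_{i'\ne i}(x_i-x_{i'})^{-1}$. Then
$$\sum_{i=1}^p\omega_ix_i^j=\begin{cases}0,&0\le j\le p-2,\\ 1,&j=p-1,\\ x_1+\dots+x_p,&j=p.\end{cases} \tag{4}$$
Indeed, by Lagrange's formula, the left side is the coefficient of $x^{p-1}$ in the polynomial of degree less than $p$ that agrees with $x^j$ at these points. That polynomial is $x^j$ if $j<p$, and it is $x^p-\prod_i(x-x_i)$ if $j=p$.

**Construction.** Define the columns
$$A_{\cdot u}:=(1,a_u,\dots,a_u^{s-2},a_u^s)^\top,\qquad G_{\cdot v}:=(1,v,\dots,v^{h-2})^\top,$$
and let $H$ be the output of Algorithm 1. Define $\ell\in\mathbb Z^d$ by $\ell_{uv}:=a_u^{s-1}v^{h-1}$. The entries of $A$, $G$ and $\ell$ are at most $M:=n^{s^3+h}$ in absolute value. With $\theta$ and $J$ from Lemma 2, set
$$b:=\lceil\log d\rceil^2,\qquad\Lambda:=2^b\,nM\theta^J,\qquad X:=\begin{pmatrix}\ell^\top\\ \Lambda H\end{pmatrix},\qquad y:=e_1.$$
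The number of rows is at most $1+ns+n(h-1)+n^2\le2d$ for large $n$. Since $\log\theta=O(s^5\log n)$ and $J=O(s\log n)$, the entries have $O(s^6\log^2d)$ bits.

**(a)** Let $U$ index $s$ numbers that sum to zero, and assume (P1) for $U$. For large $n$, there is a set $V$ of $h$ common neighbors of $U$. Let $\lambda$ be the weights in (4) for the points $(a_u)_{u\in U}$, and let $\mu$ be those for the points $v\in V$. Extend both by zeros.

By (4), $A\lambda=0$ and $G\mu=0$. Thus $w^*_{uv}:=\lambda_u\mu_v$ is $sh$-sparse and satisfies $Hw^*=0$. Again by (4),
$$\ell^\top w^*=\Big(\sum_u\lambda_ua_u^{s-1}\Big)\Big(\sum_v\mu_vv^{h-1}\Big)=1.$$
Hence $Xw^*=y$.

**(b)** Consider any $s$ columns of $A$. Their first $s-1$ rows form a Vandermonde matrix whose kernel is spanned by the weights in (4). The last row maps these weights to the sum of the $s$ numbers, which is nonzero. Therefore $\mathrm{spark}(A)>s$. Also $\mathrm{spark}(G)\ge h$, since $G$ is a Vandermonde matrix with $h-1$ rows.

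Assume (P2). By Lemma 2, every $D$-sparse $w$ satisfies
$$\|Xw\|_2\ge\Lambda\|Hw\|_\infty\ge2^bnM\|w\|_\infty\ge2^b|\ell^\top w|=2^b|y^\top Xw|,$$
where the third inequality uses $D\le n$.

If $|T|\le\frac12d^{1/(20s^2)}$, then $|T|\le D$. Choose $w$ supported on $T$ with $Xw=P_Ty$. The display becomes $\|P_Ty\|_2\ge2^b\|P_Ty\|_2^2$, so $R^2(T)\le4^{-b}\le d^{-2\log d}$. ∎

## E Proof of Theorem 3 and Corollary 1

**Theorem 3(a).** Suppose that such a selector exists. Given an instance of $s$-SUM, compute the least $k\ge6s(s+1)^2$ with $\varepsilon(k)\le1/(21s^2)$. For large $n$, we have $g(k)\,d^{\varepsilon(k)}\le D$.

Apply Theorem 2 and run the selector with sparsity $k$. Accept if it returns a set $T$ with $|T|\le D$ and $R^2(T)>4^{-b}$, where $b$ is as in Appendix D. This condition can be checked in polynomial time by exact linear algebra.

Since $d^{-\log d}>4^{-b}$, an instance with a solution is accepted with probability at least $0.99\cdot\frac23$. By Appendix D, an instance without one is accepted with probability at most $0.01$. The running time is FPT in $s$, which contradicts Fact 1.

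**Theorem 3(b).** Given $k$, let $s$ be the largest integer with $6s(s+1)^2\le k$. Then $s=\Theta(k^{1/3})$, and
$$20s^2\le20(k/6)^{2/3}<7k^{2/3}.$$
Hence $d^{1/(7k^{2/3})}\le D$ for large $n$. The same test solves $s$-SUM in time $O(n^{2ck^{1/3}})+n^{O(1)}$, where the last exponent is an absolute constant. For small enough $c$ and large enough $k$, this contradicts Fact 1.

In both parts $k\ge6s^3$, so the entries have $O(k^2\log^2d)$ bits. ∎

**Corollary 1.** Given $X$ from Theorem 2, draw $z\sim\mathcal N(0,I_m)$, set $x:=X^\top z$, and generate the label from $z_1$. Then $\Sigma=X^\top X$. In case (a) of Theorem 2, $x^\top w^*=z^\top y=z_1$, so the samples follow the required model.

For any $T$, the mutual information between $x_T$ and $z_1$ is $-\frac12\ln(1-R^2(T))$. This is at most $R^2(T)$ when $R^2(T)\le\frac12$. By data processing and Pinsker's inequality, the joint law of $x_T$ and the label is then within total variation distance $\sqrt{R^2(T)/2}$ of the product of its marginals. Under the product law, no predictor beats the best constant.

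An improvement of $1/(f(k)\,\mathrm{poly}(d))$ therefore forces $R^2(T)\ge d^{-\log d}$ for large $n$. The features read by the predictor thus pass the test in the proof of Theorem 3(a), which gives the same contradiction. ∎

## F Proof of Theorem 4

Let $(A,s)$ be an instance of Even Set, with $s\ge2$. Let $p:=\lceil\log n\rceil$, and choose distinct $\xi_1,\dots,\xi_n\in\mathbb F_{2^p}$. Define $G_{\cdot v}$ to be $(1,\xi_v,\dots,\xi_v^{h-2})$, written in a basis over $\mathbb F_2$. Any $h-1$ columns are independent over $\mathbb F_{2^p}$, and hence over $\mathbb F_2$. Thus $\mathrm{spark}(G)\ge h$.

Consider any $N\ge n^{1/(4s)}$ columns of $G$, and let $j:=4sh$. For large $n$,
$$\binom Nj\ge\frac{n^h}{j^j}>(2n)^{h-1}\ge2^{p(h-1)}.$$
Two different $j$-subsets therefore have the same sum. Their symmetric difference is a dependent set of size at most $8sh$.

Apply Theorem 1 with $r=8sh$. In time $\mathrm{poly}(n,s)$ we obtain a matrix $H$ with $d=n^2$ columns such that, with probability at least $0.99$,
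$$\begin{aligned}\mathrm{spark}(A)\le s&\ \Longrightarrow\ \mathrm{spark}(H)\le k_0:=48s^2(s+1)^2,\\ \mathrm{spark}(A)>s&\ \Longrightarrow\ \mathrm{spark}(H)>D=\big\lfloor\tfrac12d^{1/(20s^2)}\big\rfloor.\end{aligned} \tag{5}$$

Choose $k\ge k_0$ with $\varepsilon(k)\le1/(21s^2)$. For large $n$, we have $g(k)\,d^{\varepsilon(k)}+1\le D$. An algorithm for task (a) would then decide Even Set, contradicting Fact 2.

For task (b), take each column of $H$ in turn as the target, and replace that column by zero in the matrix. If $\mathrm{spark}(H)\le k$, then some target is a sum of at most $k-1$ other columns. Any valid output can be verified, and it yields a dependent set of $H$ of size at most $D$. We can thus distinguish the two cases of (5), again contradicting Fact 2. ∎

## G Proof of Theorem 5

The plan is to treat each coordinate of a random vector in the row space of $H$ as a label, and to test whether the learner can predict it.

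Construct $H$ as in (5), and let $k:=k_0$. Draw $x:=H^\top z$ with $z$ uniform over $\mathbb F_2$. Let $x^{(i)}$ be $x$ with coordinate $i$ set to zero.

For each $i\in[d]$, run the learner on independent examples $(x^{(i)},x_i)$. Discard the output unless it is a depth-$\Delta$ circuit $\varphi_i$. Its size is at most $t$, the time bound. Using $O(t^2\log d)$ fresh examples, estimate the accuracy of each $\varphi_i$. By Hoeffding's inequality, all estimates are within $1/(4t)$ of the truth with probability at least $0.99$. Accept if some estimate exceeds $\frac12+\frac5{8t}$.

**Case 1: $\mathrm{spark}(H)\le k$.** Let $w\in\ker H$ be nonzero and $k$-sparse, and let $i$ lie in its support. Since $w^\top x=0$, the label $x_i$ is a parity of at most $k-1$ coordinates of $x^{(i)}$. With probability $2/3$, the circuit $\varphi_i$ has accuracy at least $\frac12+\frac1t$. If the estimates are accurate, we then accept.

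**Case 2: $\mathrm{spark}(H)>D$.** Any $D$ columns of $H$ are independent, so $x$ is $D$-wise independent (cf. [17]). For any output $\varphi_i$, the indicator of $\varphi_i(x^{(i)})=x_i$ is computed by a circuit of size $O(t)$ and depth $\Delta+O(1)$. Under the uniform distribution, this indicator has mean exactly $\frac12$.

For fixed $s$, we have $\log t=O(\log d)$, while $D$ grows as a positive power of $d$. For large $n$, Fact 3 therefore applies with $\eta=1/(4t)$. Every $\varphi_i$ has accuracy at most $\frac12+\frac1{4t}$. If the estimates are accurate, we reject.

Overall, a yes-instance of Even Set is accepted with probability at least $0.64$, and a no-instance with probability at most $0.02$. The running time is $\mathrm{poly}(n,t)$.

For $t=f(k)\,d^C$, this contradicts the first part of Fact 2. For the second part, let $c'$ be the constant in Fact 2 and take $c:=c'/5$. Since $k=O(s^4)$, the choice $t=f(k)\,d^{k^c}$ gives running time $f'(s)\,n^{O(s^{4c'/5})}$ for a computable $f'$, again a contradiction. ∎

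## H Details on the Normalization of $s$-SUM

The reductions behind Fact 1 [1, 26] produce numbers of magnitude at most $n^{O(s\log s)}$, possibly with repetitions and a nonzero target. The following standard steps give the form in Section 2.

First, pass to $s$ lists, with one number to be chosen from each. If an index may be reused, take $s$ copies of the input. Otherwise, assign each number to a random list, as in color-coding [11]. A solution survives with probability at least $e^{-s}$, so $O(e^s)$ repetitions suffice. Subtract the target from the first list, and remove duplicates within each list.

Next, let $\tau_i:=(s+1)^{i-1}$ for $i<s$, let $\tau_s:=-\sum_{i<s}\tau_i$, and let $B:=2s(s+1)^s$. Replace each number $a$ in list $i$ by $Ba+\tau_i$. The resulting numbers are distinct.

Suppose that $s$ of them sum to zero, with $c_i$ taken from list $i$. The sum of their offsets is divisible by $B$ and smaller than $B$ in absolute value, so
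$$\sum_{i<s}(c_i-c_s)(s+1)^{i-1}=0.$$
Since $|c_i-c_s|\le s$, all the $c_i$ are equal, and hence equal to 1. Solutions of the two instances therefore correspond.

Finally, if fewer than $n$ numbers remain, pad the instance with distinct positive numbers too large to occur in a solution. For large $s$ and $n$, all magnitudes are at most $n^{s^2}$.
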